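# Uncertainty propagation for noisy nonlinear dynamics: Dimension-free forecasts at a fixed signal-to-noise ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest future expectation of a bounded observable among all initial distributions with a given mean and covariance $\Sigma$. The system evolves in $\mathbb R^n$ up to a time $T\ge 1/L$, with an $L$-Lipschitz drift and additive white noise of amplitude $\sigma$ in every coordinate. With $\kappa^2=L\operatorname{tr}\Sigma/\sigma^2$, we compute this expectation to accuracy $\varepsilon$, with high probability, from $\varepsilon^{-O(1)}\exp O((\kappa^2/\varepsilon)^{3/2})$ exact trajectories and one very large semidefinite program. Neither the number of trajectories nor the size of the program grows with $n$ or $T$. The exponent is optimal: for small $\varepsilon$ and large $\kappa^2/\varepsilon$, every method based on drift evaluations and simulations needs $\exp\Omega(\min\{n,(\kappa^2/\varepsilon)^{3/2}\})$ of them in the worst case. Without noise, $\exp\Omega(n)$ are needed at a fixed accuracy. We also find the sharp dimension-free rates at which forecasts are determined by principal components and, for initial states in a ball, by higher moments. Independence of dimension extends to the noisy Lorenz-96 model with a bounded mean state, although its drift is quadratic.

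## I. Introduction

Must a distribution-free forecast become harder as a model acquires more variables? When the initial distribution is known, the answer is no, because the number of Monte Carlo samples needed to estimate a bounded expectation is independent of the dimension. When only the mean and covariance are known, however, there is nothing to sample from. One must search over all compatible distributions, and the worst of them may sit on a few exceptional initial states.

Covella and Fantuzzi [1] perform this search for polynomial ODEs with auxiliary functions and sum-of-squares optimization, in a formulation dual to that of [2]. Their bounds converge on compact sets, but the semidefinite programs grow quickly with the dimension. They propose the method for low-dimensional systems and leave stochastic dynamics to future work. Related hierarchies handle diffusions [3] and safety probabilities under moment uncertainty [4], and convergence rates with dimension-dependent constants are given in [5].

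Results for large dimensions are less complete. Optimal moment inequalities are NP-hard in general, even without dynamics [6]. Principal components reduce moment problems with piecewise linear costs, with errors controlled by the discarded variances [7]. Neural networks approximate solutions of Kolmogorov equations without the curse of dimensionality [8], but there the error is averaged over one prescribed distribution. To our knowledge, the complexity of the worst-case problem for nonlinear dynamics has not been determined.

This work determines it, measured in simulations, for bounded observables of Lipschitz systems with isotropic additive noise. The governing parameter is a signal-to-noise ratio $\kappa$, which compares the total initial variance with the noise in one coordinate. At fixed $\kappa$ and fixed accuracy, a bounded number of trajectories, all started at the mean, gives the worst-case forecast in any dimension and at any horizon (Theorem 3). A lower bound matches the exponent of this number, and shows that without noise the cost is exponential in $n$ (Theorem 4). At a fixed small accuracy, polynomially many simulations suffice exactly when $\kappa^2=O((\log n)^{2/3})$. These are complexity results, and the constants are far too large for our algorithm to be practical.

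The tools have a long history. Likelihood weights built from the noise are standard in sensitivity analysis [9], and we compare trajectories by the change-of-measure coupling of [10]. Our second-moment and Hermite computations come from the study of Gaussian mixtures [11], [12]. Gaussian smoothing has been used to reduce dimension in learning theory [13], and medians of means and hidden-direction lower bounds go back to [14]. What we add is a dimension-free comparison between a nonlinear diffusion and a Gaussian shift, its consequences for moment problems, and examples showing that the resulting rates are exact.

## II. Problem statement

Consider the stochastic differential equation

$$
dX=f(t,X)\,dt+\sigma\,dW,\qquad X(0)=x_0\in\mathbb R^n, \tag{1}
$$

where $W$ is a standard $n$-dimensional Brownian motion independent of $x_0$. All drifts in this paper are Borel, locally bounded, and locally Lipschitz in $x$ uniformly in $t\in[0,T]$, and their solutions do not explode. We write $X(t;x)$ for the solution started at $x$.

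Given a Borel observable $g:\mathbb R^n\to[0,1]$, set $G(x):=\mathbb E\,g(X(T;x))$. Fix a mean $m$, and let $\mathcal P(\Sigma)$ be the set of probability measures with mean $m$ and covariance matrix $\Sigma$. We wish to compute

$$
p^\star(\Sigma):=\sup_{\mu_0\in\mathcal P(\Sigma)}\int G\,d\mu_0 . \tag{2}
$$

For $\sigma=0$ this is the mean–covariance problem of [1]. The smallest expectation is found by replacing $g$ with $1-g$.

**Assumption L.** We have $\sigma>0$, $LT\ge1$, and $|f(t,x)-f(t,y)|\le L|x-y|$ for all $t,x,y$.

The condition $LT\geq1$ can always be met by increasing $L$. Given $R>0$ with $\operatorname{tr}\Sigma\le R^2$, define

$$
\kappa:=R\sqrt L/\sigma .
$$

Measuring time in units of $1/L$, and $x-m$ in units of $\sigma/\sqrt L$, gives *normalized units* in which $m=0$, $\sigma=L=1$, $T\ge1$ and $R=\kappa$. We use these units in all arguments under Assumption L.

Cost is counted in *queries*. A query either evaluates $f$ at a chosen point $(t,x)$, or simulates (1) exactly from that point with fresh noise and returns the solution together with its Brownian path. Queries may be adaptive and randomized. All data other than $f$ are known. Unless stated otherwise, $c$ and $C$ denote positive absolute constants.

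## III. Reduction of maximal expectations

We first show that moving the initial state has nearly the same effect as tilting the noise for a short time. The following standard estimate will be used repeatedly.

**Lemma 1.** *Let $Z$ and $Z'$ solve equations with unit noise and drifts $\beta$ and $\beta'$, starting from the same point at time $s$. Then*

$$
|\mathbb E g(Z_T)-\mathbb E g(Z'_T)|\le\frac12\Big(\mathbb E\int_s^T|\beta-\beta'|^2(t,Z_t)\,dt\Big)^{1/2}.
$$

*Proof.* Stop both processes when they leave a large ball. By Girsanov's theorem, the relative entropy of the first stopped law with respect to the second is at most half the expectation on the right. Apply Pinsker's inequality and let the radius tend to infinity. ∎

For unit noise, $m=0$ and $0<\delta\le T$, define

$$
\ell(\delta,x):=\exp\Big(\frac{x\cdot W_\delta}{\delta}-\frac{|x|^2}{2\delta}\Big),\qquad
G_\delta(x):=\mathbb E\big[g(X(T;0))\,\ell(\delta,x)\big].
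$$

The function $G_\delta$ involves only trajectories started at the mean, and the weight $\ell$ does not involve $f$. By the Cameron–Martin theorem, $G_\delta(x)=\mathbb E g(Y_T)$, where

$$
Y_t=\int_0^t f(s,Y_s)\,ds+W_t+x\min\{t/\delta,1\}. \tag{3}
$$

**Proposition 1.** *Under Assumption L, in normalized units, $G$ is 1-Lipschitz and*

$$
|G(x)-G_\delta(x)|\le\delta|x|\qquad\text{for all }x\in\mathbb R^n,\ 0<\delta\le\tfrac12 .
$$

*Proof.* Fix $s\le\frac12$ and let $u(s,x):=\mathbb E[g(X_T)\mid X_s=x]$. Let $Z$ and $X'$ solve (1) from $x$ and $x+v$ at time $s$, and put $v_t=v\,(1-2(t-s))_+$. The process $Z'=X'-v_t$ starts at $x$ and equals $X'$ at time $T$. Its drift differs from $f$ by at most $2|v|+|v_t|$ on $(s,s+\frac12)$, and not at all afterwards. The integral in Lemma 1 is therefore at most $\frac{19}{6}|v|^2<4|v|^2$. Hence $u(s,\cdot)$ is 1-Lipschitz, and so is $G=u(0,\cdot)$.

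Next, drive $X(t;x)$ and (3) with the same $W$. For $t\le\delta$ set $D_t=X(t;x)-Y_t-x(1-t/\delta)$. The noise cancels, leaving

$$
|D_t|\le\int_0^t\big(|D_s|+|x|(1-s/\delta)\big)\,ds .
$$

Gronwall's inequality gives $|X(\delta;x)-Y_\delta|=|D_\delta|\le\frac12e^{\delta}\delta|x|\le\delta|x|$. Both processes obey (1) after time $\delta$, so

$$
|G(x)-G_\delta(x)|=|\mathbb E u(\delta,X(\delta;x))-\mathbb E u(\delta,Y_\delta)|\le\delta|x|.\qquad∎
$$

Only differences of the drift enter this proof. That matters because the drift itself can be of order $\sqrt n$ along typical paths, so comparing (1) directly with Brownian motion would give dimension-dependent bounds.

Proposition 1 has two structural consequences.

**Theorem 1.** *Suppose Assumption L holds and $2\le k\le n$. Let $\Pi$ be the orthogonal projection onto $k$ leading eigenvectors of $\Sigma$, and let $\Sigma_k=\Pi\Sigma\Pi$. For every $\mu_0\in\mathcal P(\Sigma)$,*

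$$
\int\big|G(x)-G(m+\Pi(x-m))\big|\,d\mu_0\le \frac{20\,\kappa^2}{(\log k)^{2/3}}+\frac{C}{k^{1/8}} .
$$

*The same quantity bounds $|p^\star(\Sigma)-p^\star(\Sigma_k)|$.*

No decay of the eigenvalues is assumed. For $\Sigma=R^2I/n$ with $n\gg k$, the discarded directions carry almost all of the variance, and they still have little effect on any forecast.

**Theorem 2.** *Suppose Assumption L holds. If probability measures $\mu$ and $\nu$ are supported in $\{|x-m|\le R\}$ and have the same moments up to degree $d\ge1$, then*

$$
\Big|\int G\,d\mu-\int G\,d\nu\Big|\le\frac{32\kappa^3}{d}+2^{1-d/2}.
$$

Both theorems are uniform in $g$, so they control the time-$T$ distribution in total variation. We prove them in Section VI, after describing the algorithm and some examples.

## IV. Implementation via semidefinite programming

### A. Preliminaries

We isolate what the algorithm needs from the dynamics, so that it can also be applied to non-Lipschitz drifts. Assume $m=0$, $\sigma=1$, $T\ge1$ and $\operatorname{tr}\Sigma\le\kappa^2$. Fix a tolerance $\gamma\in(0,1)$, and put

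$$
\rho:=\kappa/\sqrt\gamma,\qquad B:=\{|x|\le\rho\}.
$$

A *reweighting rule* with constants $S,\Lambda>0$ is a Borel function $\delta:B\to(0,1]$ such that

$$
|x|^2+\kappa^2\le S\,\delta(x)\quad\text{for }x\in B, \tag{4a}
$$

$$
|G(y)-G_{\delta(x)}(y)|\le\gamma\,(1+|x|^2/\kappa^2)\quad\text{for }|y|\le|x|\le\rho, \tag{4b}
$$

$$
|G(x)-G(y)|\le\Lambda|x-y|\quad\text{for }x,y\in B. \tag{4c}
$$

Under Assumption L one may take

$$
\delta(x)=\min\Big\{\frac12,\ \frac{|x|^2+\kappa^2}{\rho^3}\Big\},\qquad S=\rho^3+10,\qquad\Lambda=1. \tag{5}
$$

Indeed, (4a) holds because $|x|^2+\kappa^2\le2\rho^2$ and $4\rho^2\le\rho^3+10$. Conditions (4b) and (4c) follow from Proposition 1, since $\delta(x)|y|\le(|x|^2+\kappa^2)/\rho^2$.

### B. A program of dimension-free size

Fix a reweighting rule and a failure probability $\eta\in(0,\frac12]$. Set

$$
\theta:=\gamma^4e^{-4S},\qquad h:=\min\{\gamma\kappa\sqrt\theta,\ \gamma/\Lambda\}.
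$$

1. Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalues at least $\theta\kappa^2$. Its rank $k$ is at most $1/\theta$. Choose an $h$-net $\mathcal Y$ of $B\cap\operatorname{ran}\Pi$, contained in that set, with at most $(1+2\rho/h)^k$ points.

2. Simulate $J=\lceil8\log(|\mathcal Y|/\eta)\rceil$ batches of $\lceil4e^S/\gamma^2\rceil$ independent trajectories from the origin. For each $y\in\mathcal Y$, let $\widehat G(y)$ be a median of the batch averages of $g(X(T;0))\,\ell(\delta(y),y)$. The same trajectories serve every $y$.

3. In coordinates on $\operatorname{ran}\Pi$, solve

$$
\widehat p:=\max_{w\ge0}\ \sum_{y\in\mathcal Y}w_y\widehat G(y)\quad\text{s.t.}\quad\sum_{y\in\mathcal Y}w_y\begin{pmatrix}1\\y\end{pmatrix}\begin{pmatrix}1\\y\end{pmatrix}^{\!\top}\preceq M:=\begin{pmatrix}1&0\\0&\Sigma_k\end{pmatrix}. \tag{6}
$$

Program (6) has the form of the generalized Chebyshev bounds in [15]. Its dual searches for a nonnegative quadratic polynomial lying above $\widehat G$, which plays the role of the initial-time majorant in [1].

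**Proposition 2.** *With probability at least $1-\eta$, we have $|\widehat p-p^\star(\Sigma)|\le14\gamma$, and an optimizer of (6) yields an explicit $\mu_0\in\mathcal P(\Sigma)$ with $\int G\,d\mu_0\ge p^\star(\Sigma)-24\gamma$.*

Using the rule (5) gives our main upper bound.

**Theorem 3.** *Suppose Assumption L holds and $\varepsilon\in(0,1)$. With probability at least $1-\eta$, the algorithm finds $p^\star(\Sigma)$ to within $\varepsilon$, together with an $\varepsilon$-optimal initial distribution. It uses*

$$
N\le C\varepsilon^{-10}\exp\!\big(C(\kappa^2/\varepsilon)^{3/2}\big)\log(1/\eta)
$$

*trajectories, all started at $m$. The size of (6) is bounded in terms of $\kappa$ and $\varepsilon$ alone.*

Apart from the simulations, the dimension enters only through linear algebra with $\Sigma$ and projections of Brownian values. The bound on the number of variables in (6) is doubly exponential in $(\kappa^2/\varepsilon)^{3/2}$.

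Coordinates and other unbounded Lipschitz observables can be handled by clipping, at the price of a dependence on $T$. Suppose $g$ is 1-Lipschitz in normalized units. Gronwall's inequality and the Gaussian Poincaré inequality give

$$
\mathbb E\,|g(X(T;x_0))-G(0)|^2\le V:=e^{2T}(1+\kappa^2)
$$

for every $\mu_0\in\mathcal P(\Sigma)$. Clipping $g$ at distance $V/\varepsilon$ from $G(0)$ thus changes every expectation by at most $\varepsilon/4$.

### C. Optimality of the rates

None of the three rates can be improved uniformly in the dimension, and noise is essential.

**Theorem 4.** *Let $LT\ge1$, and consider $L$-Lipschitz drifts. In (a)–(c), let $\sigma>0$.*

*(a) Let $n\ge2$, $\varepsilon\le1/75$ and $\kappa^2\ge C\varepsilon$. There are $g$ and $\Sigma$, with $\operatorname{tr}\Sigma=R^2$, for which the following holds. If a method uses at most $N$ queries and, for every drift, finds $p^\star(\Sigma)$ to within $\varepsilon$ with probability at least $2/3$, then*

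$$
N\ge c\exp\!\big(c\min\{n,(\kappa^2/\varepsilon)^{3/2}\}\big).
$$

*(b) For each $\kappa$ and all sufficiently large $k$, there is a problem in dimension $2k+1$ with $p^\star(\Sigma)-p^\star(\Sigma_k)\ge c\kappa^2(\log k)^{-2/3}$.*

*(c) If $d\ge\max\{1,\kappa^2\}$ and $n\ge Cd$, there are a problem and measures as in Theorem 2 whose forecasts differ by at least $c\min\{1,\kappa^3/d\}-e^{-d}$.*

*(d) Let $\sigma=0$ and $n\geq2$. For some $(1/R)$-Lipschitz $g$ and some $\Sigma$ of trace $R^2$, accuracy $1/10$ in the sense of (a) requires $N\ge ce^{cn}$. If $n\ge Cd$, then for some drift two measures on $\{|x-m|\le R\}$ have equal moments up to degree $d$ and forecasts of this $g$ that differ by at least $1/5$.*

Theorems 3 and 4(a) give the threshold $\kappa^2=O((\log n)^{2/3})$ stated in the introduction. They also mark the limit of the positive result. With $L$ and $\sigma$ fixed, a total variance proportional to $n$ brings the exponential cost back.

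## V. Examples

The first example is a standard polynomial forecasting model. The second is the family of systems behind Theorem 4.

### A. The Lorenz-96 system

Consider the model of [16] with additive noise,

$$
dX_j=\big[(X_{j+1}-X_{j-2})X_{j-1}-X_j+F\big]\,dt+\sigma\,dW_j,\qquad j\in\mathbb Z/n\mathbb Z, \tag{7}
$$

where $n\ge4$. The quadratic terms conserve energy, so solutions do not explode. Assumption L fails, but an averaged version of it holds uniformly in $n$.

**Theorem 5.** *Fix $F\in\mathbb R$, positive numbers $\sigma,a,R$, and $\varepsilon,\eta\in(0,\frac12]$. Consider (7) with $T\ge1$, $\max_j|m_j|\le a$ and $\operatorname{tr}\Sigma\le R^2$. With a suitable reweighting rule, the algorithm finds $p^\star(\Sigma)$ to within $\varepsilon$ with probability at least $1-\eta$. The number of trajectories and the size of (6) are bounded independently of $n$, $T$ and the observable $g:\mathbb R^n\to[0,1]$.*

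### B. Systems with hidden targets

Write the state as $(y,z)\in\mathbb R^k\times\mathbb R$. Any further coordinates have zero drift and are ignored by the observable. Choose parameters $\rho>0$, $\delta\in(0,\frac12]$ and $b\in\{5\rho,\infty\}$, and a finite set $U$ of unit vectors in $\mathbb R^k$. Define

$$
\Psi_U(y):=\min\Big\{\big(\max_{u\in U}u\cdot y-\rho/2\big)_+,\ (b-|y|)_+\Big\},
$$

$$
f_U(t,y,z):=\begin{cases}(0,\Psi_U(y)),&t\le\delta,\\(0,z),&t>\delta,\end{cases}
$$

with $\Psi_\emptyset=0$. These drifts are 1-Lipschitz.

An initial state at a target $\rho u$ pushes $z$ by about $\rho\delta$, and the later instability preserves this signal. Noise started elsewhere reaches the target with a probability exponentially small in $\rho^2/\delta$. A signal of order one needs only $\delta=1/\rho$, so the target can be hidden at level $\exp(-c\rho^3)$. Since a variance of $\kappa^2$ allows mass $\varepsilon$ at distance $\kappa/\sqrt\varepsilon$, this accounts for the exponent $3/2$.

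**Lemma 2.** *Let $\sigma=1$, $T\ge1$, $g=\mathbf 1_{\{z>0\}}$ and $K:=\rho^2/\delta\ge32$. If $b=5\rho$, assume also that $k\le K$. Below, $W$ denotes the $y$-component of the noise.*

*(i) For every $y$, $\ \frac12\le G(y,0)\le\frac12+\mathbb P\big(\Psi_U(y+W_t)>0\text{ for some }t\le\delta\big)$.*

*(ii) For $u\in U$, $\ G(\rho u,0)\ge\frac12+\frac1{25}\min\{1,\rho\delta\}$.*

*(iii) Let $b=5\rho$. Fix $y\in\mathbb R^k$ and a unit vector $u$, and rotate one of them uniformly at random, independently of $W$. Then, with $c_0=1/3200$,*

$$
\mathbb P\big(\Psi_{\{u\}}(y+W_t)>0\text{ for some }t\le\delta\big)\le2e^{-c_0k}.
$$

*The bound in (iii) also holds, for every $k$, if $W$ is replaced by zero.*

*Proof.* Starting from $z=0$, we have $z_T=e^{T-\delta}(D+\xi)$, where $D=\int_0^\delta\Psi_U(y+W_t)\,dt\ge0$. The variable $\xi$ is a centred Gaussian, independent of $D$, with variance $s^2\le\delta+\frac12\le1$. Thus $G(y,0)=\mathbb E\,\Phi(D/s)$, where $\Phi$ is the normal distribution function. This proves (i).

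For (ii), the exponential martingale inequality gives $\mathbb P(\inf_{t\le\delta}u\cdot W_t\le-\rho/4)\le e^{-K/32}\le e^{-1}$. If $b=5\rho$, Doob's inequality also gives $\mathbb P(\sup_{t\le\delta}|W_t|\ge3\rho)\le k\delta/(9\rho^2)\le1/9$. With probability at least $1/2$ these exceptions do not occur, and then $D\ge\rho\delta/4$. Finally, $\Phi(r/4)-\frac12\ge0.09\,r$ for $r\in[0,1]$.

For (iii), suppose first that $|y|\le10\rho$. The event requires $u\cdot y>\rho/4$ or $\sup_{t\le\delta}u\cdot W_t>\rho/4$. A spherical cap $\{u_1\ge r\}$ has normalized measure at most $e^{-kr^2/2}$ [17]. The two probabilities are therefore at most $e^{-k/3200}$ and $e^{-K/32}$.

If $|y|>10\rho$, the event requires $\sup_{t\le\delta}|W_t|>5\rho$. Doob's inequality for $\exp(|W_t|^2/(4\delta))$ bounds its probability by $2^{k/2}e^{-25K/4}\le e^{-k}$. When $W=0$, only the cap estimate is needed. ∎

## VI. Proofs

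### A. A projection estimate and the proof of Theorem 1

The next lemma uses the setting of Section IV-A. We write $\|\cdot\|_F$ for the Frobenius norm.

**Lemma 3.** *Suppose a reweighting rule exists. Let $\Pi$ project onto $k$ eigenvectors of $\Sigma$, and let $\Sigma_k=\Pi\Sigma\Pi$. For every $\mu_0\in\mathcal P(\Sigma)$,*

$$
\int|G(x)-G(\Pi x)|\,d\mu_0\le5\gamma+e^S\Big(\frac{\|\Sigma-\Sigma_k\|_F}{\kappa^2}\Big)^{1/2}. \tag{8}
$$

*The right-hand side also bounds $|p^\star(\Sigma)-p^\star(\Sigma_k)|$.*

*Proof.* By Markov's inequality, the complement of $B$ contributes at most $\gamma$. On $B$, replace $G(x)$ and $G(\Pi x)$ with $G_{\delta(x)}(x)$ and $G_{\delta(x)}(\Pi x)$. By (4b), each replacement costs at most $2\gamma$ after integration.

Let $s(x)$ be the sign of $G_{\delta(x)}(x)-G_{\delta(x)}(\Pi x)$. The remaining integral equals $\mathbb E[g(X(T;0))Z]$, where

$$
Z:=\int_Bs(x)\big[\ell(\delta(x),x)-\ell(\delta(x),\Pi x)\big]\,d\mu_0(x).
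$$

It is therefore at most $(\mathbb EZ^2)^{1/2}$.

The covariance of Brownian motion gives

$$
\mathbb E[\ell(\delta,x)\ell(\delta',x')]=\exp\big(x\cdot x'/\max\{\delta,\delta'\}\big). \tag{9}
$$

Write $\bar\delta=\max\{\delta(x),\delta(x')\}$. Expanding $Z^2$ and using $x\cdot\Pi x'=\Pi x\cdot x'=\Pi x\cdot\Pi x'$, we find

$$
\mathbb EZ^2\le\iint_{B\times B}\big|e^{x\cdot x'/\bar\delta}-e^{\Pi x\cdot\Pi x'/\bar\delta}\big|\,d\mu_0\,d\mu_0 .
$$

By (4a), both exponents are at most $S$, and $1/\bar\delta\le S/\kappa^2$. With $\Pi^\perp=I-\Pi$, the mean value theorem and the Cauchy–Schwarz inequality yield

$$
\mathbb EZ^2\le\frac{Se^S}{\kappa^2}\Big(\iint(\Pi^\perp x\cdot\Pi^\perp x')^2\,d\mu_0\,d\mu_0\Big)^{1/2}=\frac{Se^S}{\kappa^2}\,\|\Sigma-\Sigma_k\|_F .
$$

Since $S\le e^S$, this proves (8).

For the last claim, note that $\Pi$ maps $\mathcal P(\Sigma)$ into $\mathcal P(\Sigma_k)$. This map is onto, because each $\nu\in\mathcal P(\Sigma_k)$ is the projection of $\nu*\mathcal N(0,\Sigma-\Sigma_k)$. ∎

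To prove Theorem 1, put $\gamma=4\kappa^2(\log k)^{-2/3}$. There is nothing to prove if $\gamma\ge1$. Otherwise $\rho^3=\frac18\log k$, and the rule (5) has $e^S=e^{10}k^{1/8}$. The discarded eigenvalues are at most $\kappa^2/k$ and sum to at most $\kappa^2$, so $\|\Sigma-\Sigma_k\|_F^2\le\kappa^4/k$. The right-hand side of (8) is then at most $20\kappa^2(\log k)^{-2/3}+e^{10}k^{-1/8}$. ∎

### B. Proof of Theorem 2

It suffices to find a polynomial $P$ of degree at most $d$ such that

$$
|G-P|\le16\kappa^3/d+2^{-d/2}\qquad\text{on }\{|x|\le\kappa\}.
$$

If $d<16\kappa^2$, the constant $P=G(0)$ works because $G$ is 1-Lipschitz.

Otherwise, take $\delta=8\kappa^2/d\le\frac12$. The generating function of the Hermite polynomials gives $\ell(\delta,x)=\sum_{j\ge0}H_j(x)$. Here $H_j$ is a random homogeneous polynomial of degree $j$ in $x$. For fixed $x$ the terms are orthogonal in $L^2$, and $\mathbb EH_j(x)^2=(|x|^2/\delta)^j/j!$.

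Set $P(x)=\sum_{j\le d}\mathbb E[g(X(T;0))H_j(x)]$. For $|x|\le\kappa$,

$$
|G_\delta(x)-P(x)|^2\le\sum_{j>d}\frac{(d/8)^j}{j!}\le\sum_{j>d}(e/8)^j\le2^{-d}.
$$

Proposition 1 adds an error of at most $\delta\kappa=8\kappa^3/d$. ∎

### C. Proofs of Proposition 2 and Theorem 3

Let $p_{\mathcal Y}\in[0,1]$ be the value of (6) with $G$ in place of $\widehat G$. We compare it in turn with the other quantities.

*Projection.* The discarded eigenvalues are below $\theta\kappa^2$, so $\|\Sigma-\Sigma_k\|_F^2\le\theta\kappa^4$. The right-hand side of (8) is thus at most $6\gamma$, and $|p^\star(\Sigma)-p^\star(\Sigma_k)|\le6\gamma$.

*Completion.* Let $w$ be feasible and $t\in(0,1)$. The slack matrix of $(1-t)w$ in (6) is positive semidefinite, with top-left entry at least $t$. By the Schur complement, it is a positive multiple of the moment matrix of a possibly degenerate Gaussian. Adding that Gaussian component to $(1-t)\sum_y w_y\delta_y$, where $\delta_y$ is the point mass at $y$, gives a measure $\nu\in\mathcal P(\Sigma_k)$. Since $G\ge0$,

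$$
\int G\,d\nu\ge(1-t)\sum_yw_yG(y). \tag{10}
$$

Letting $t\to0$ shows that $p_{\mathcal Y}\le p^\star(\Sigma_k)$.

*Rounding.* Given $\nu\in\mathcal P(\Sigma_k)$, discard its mass outside $B$ and move each remaining point to a nearest point of $\mathcal Y$. Call the resulting weights $w'$. Markov's inequality and (4c) give $\int G\,d\nu\le\sum_yw'_yG(y)+2\gamma$.

For any vectors $p$ and $q$,

$$
(p+q)(p+q)^\top\preceq(1+\gamma)pp^\top+(1+\gamma^{-1})qq^\top .
$$

Points move by at most $h$, and $(1+\gamma^{-1})h^2I\preceq2\gamma\theta\kappa^2I\preceq2\gamma\Sigma_k$ on $\operatorname{ran}\Pi$. The moment matrix of $w'$ is therefore at most $(1+3\gamma)M$. So $w'/(1+3\gamma)$ is feasible, and $p^\star(\Sigma_k)\le p_{\mathcal Y}+5\gamma$.

*Sampling.* By (9) and (4a), each weighted sample has variance at most $e^S$. By Chebyshev's inequality, a batch average is within $\gamma$ of $G_{\delta(y)}(y)$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to be so with probability at most $e^{-J/8}\le\eta/|\mathcal Y|$. Hence all medians are accurate with probability at least $1-\eta$.

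Every feasible $w$ satisfies $\sum w_y\le1$ and $\sum w_y|y|^2\le\kappa^2$. When the medians are accurate, (4b) therefore gives

$$
\sum_yw_y|\widehat G(y)-G(y)|\le3\gamma, \tag{11}
$$

and so $|\widehat p-p_{\mathcal Y}|\le3\gamma$.

Adding the errors shows that $|\widehat p-p^\star(\Sigma)|\le14\gamma$. Now apply the completion step to an optimizer of (6), with $t=\gamma$, and convolve the result with $\mathcal N(0,\Sigma-\Sigma_k)$. By (10), (11) and (8), this member of $\mathcal P(\Sigma)$ has expectation at least $\widehat p-10\gamma\geq p^\star(\Sigma)-24\gamma$. Proposition 2 follows.

For Theorem 3, use (5) with $\gamma=\varepsilon/24$. Condition (4a) implies $\kappa^2\le S$, so $\kappa\sqrt\theta\le1$ and $h=\gamma\kappa\sqrt\theta$. Then $\rho/h=\gamma^{-3/2}\theta^{-1/2}\le1/\theta$, and $\log|\mathcal Y|\le2\theta^{-2}$. Consequently,

$$
N\le Ce^S\gamma^{-2}\big(\theta^{-2}+\log(1/\eta)\big)\le C\gamma^{-10}e^{9S}\log(1/\eta),
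$$

where $S=(24\kappa^2/\varepsilon)^{3/2}+10$. ∎

### D. Proof of Theorem 4

We use the systems of Section V-B, with $\rho$ and $\delta$ chosen anew in each part. In (a)–(c), $g=\mathbf 1_{\{z>0\}}$.

*Part (a).* Set

$$
q=75\varepsilon,\quad\rho=\kappa/\sqrt q,\quad\delta=1/\rho,\quad b=5\rho,\quad k=\min\{n-1,\lfloor\rho^3\rfloor\}.
$$

The assumption $\kappa^2\ge C\varepsilon$ ensures that $K=\rho^3\ge32$ and $\delta\le\frac12$. Let $\Sigma$ equal $(\kappa^2/k)I$ on the $y$ coordinates and vanish elsewhere. Every admissible measure has $z=0$, so $p^\star=\frac12$ for the drift $f_\emptyset$.

Now let $U=\{\pm u_1,\dots,\pm u_k\}$, where the $u_j$ form a uniformly random orthonormal basis. Put mass $1-q$ at the origin and spread mass $q$ equally over the points $(\rho u,0)$, $u\in U$. This measure belongs to $\mathcal P(\Sigma)$. By Lemma 2(i) and (ii), the drift $f_U$ has $p^\star\ge\frac12+3\varepsilon$.

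Run the method on $f_\emptyset$ and on $f_U$ with the same internal randomness and the same Brownian paths. The accuracy requirement forces the two outputs to differ with probability at least $1/3$.

The runs agree unless some query of the $f_\emptyset$ run visits $\{\Psi_U>0\}$ at a time $t\le\delta$. That run is independent of $U$. By Lemma 2(iii), each of its queries makes such a visit with probability at most $4ke^{-c_0k}$. This includes point evaluations, which are paths of length zero. Hence

$$
N\ge e^{c_0k}/(12k), \tag{12}
$$

which gives (a).

*Part (b).* Take $\rho^3=16\log k$, $\delta=1/\rho$, $b=\infty$ and $U=\{\pm e_1,\dots,\pm e_k\}$. Add $k$ further coordinates. Let $\Sigma$ be diagonal, with variance $\kappa^2/(3k)$ on each $y$ coordinate, zero on $z$, and $2\kappa^2/(3k)$ on each added coordinate.

The added coordinates are the leading ones, so every measure in $\mathcal P(\Sigma_k)$ has $(y,z)=0$. Lemma 2(i) and the exponential martingale inequality give

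$$
p^\star(\Sigma_k)\le\tfrac12+2ke^{-\rho^3/8}=\tfrac12+2/k .
$$

For large $k$ we have $q:=\kappa^2/(3\rho^2)\le1$. Use the measure from part (a) with this $q$, and make the added coordinates independent Gaussians. This gives $p^\star(\Sigma)\ge\frac12+q/25$. Since $2/k=o(q)$, part (b) follows.

*Part (c).* Choose an integer $c_1\ge32$ so large that

$$
2\big(e(c_1+1)\big)^de^{-c_0c_1d}\le e^{-3d}\qquad\text{for all }d\ge1 .
$$

Set $k=c_1d$, $\rho=\kappa$, $\delta=\kappa^2/k$ and $b=5\rho$. Then $K=k$ and $\delta\le\frac12$.

Let $\nu$ be uniform on $\{|y|=\rho,\ z=0\}$. By Tchakaloff's theorem [18], some probability measure $\mu$ on this sphere has the same moments up to degree $d$ and at most $\binom{k+d}{d}\le(e(c_1+1))^d$ atoms. Let $U$ consist of their directions. Lemma 2 gives

$$
\int G\,d\mu\ge\frac12+\frac1{25}\min\Big\{1,\frac{\kappa^3}{c_1d}\Big\},\qquad\int G\,d\nu\le\frac12+2|U|e^{-c_0k}\le\frac12+e^{-3d}.
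$$

*Part (d).* Rescale time so that $L=1$. Take $\rho=R$, $\delta=\frac12$, $b=5\rho$ and $g=\min\{1,z_+/R\}$. Without noise, $y$ is constant. Thus $G(y,0)=0$ when $\Psi_U(y)=0$, while $G(\rho u,0)\ge\frac14$ for $u\in U$.

Repeat part (a) with $q=1$ and $k=n-1$. The two problems have values $0$ and at least $\frac14$, so accuracy $1/10$ distinguishes them. The noiseless form of Lemma 2(iii) again gives (12).

Finally, with $k=c_1d$ and the measures of part (c), the two forecasts differ by at least $\frac14-e^{-3d}\ge\frac15$. ∎

### E. Proof of Theorem 5

Set $\gamma=\varepsilon/24$, $\kappa=R/\sigma$ and $\rho=\kappa/\sqrt\gamma$. In this subsection, constants may depend on $F,\sigma,a,\rho$, but not on $n$ or $T$. By Proposition 2, it is enough to construct a reweighting rule with such constants.

We first bound individual coordinates, using a local energy as in the theory of infinite lattice dynamics [19]. Let the initial state satisfy $|x-m|\le\sigma\rho$. Fix a site $i$ and a number $r\ge1$, and define

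$$
w_j:=\big(1+\operatorname{dist}(i,j)/r\big)^{-2},\qquad E:=\sum_jw_jX_j^2 ,
$$

where the distance is cyclic. These weights satisfy $\sum_jw_j\le3r$ and

$$
|w_j-w_{j+1}|\le Cr^{-1}(w_{j-1}w_jw_{j+1})^{1/2}.
$$

The quadratic terms of (7) contribute $2\sum_j(w_j-w_{j+1})X_{j-1}X_jX_{j+1}$ to the drift of $E$. By Hölder's inequality, this is at most $Cr^{-1}E^{3/2}$. Itô's formula therefore gives

$$
dE\le\big(Cr^{-1}E^{3/2}+Cr\big)\,dt+d\mathcal M,\qquad d\langle\mathcal M\rangle\le4\sigma^2E\,dt,\qquad E(0)\le Cr,
$$

for a continuous local martingale $\mathcal M$.

Choose first $K$ and then $r_0$ sufficiently large. For $r\ge r_0$ and $t\le1$, the initial value and the accumulated drift sum to at most $Kr/2$ until $E$ reaches $Kr$. Since $X_i^2\le E$, the exponential martingale inequality yields

$$
\mathbb P\Big(\sup_{t\le1}X_i(t)^2\ge Kr\Big)\le e^{-Kr/(32\sigma^2)}\qquad\text{for }r\ge r_0 .
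$$

Hence $\mathbb EX_i(t)^2\le C$ for all $i$ and all $t\le1$.

Next, observe that

$$
f_j(X+v)-f_j(X)=(v_{j+1}-v_{j-2})(X_{j-1}+v_{j-1})+(X_{j+1}-X_{j-2})v_{j-1}-v_j .
$$

Square, take expectations and sum over $j$. After passing to the variable $(x-m)/\sigma$, we obtain a constant $A\ge1$ such that

$$
\mathbb E\,|f(X(t;x)+v)-f(X(t;x))|^2\le A^2|v|^2 \tag{13}
$$

for all $t\le1$, $|x|\le\rho$ and deterministic $|v|\le2\rho$.

Now let $y\in B$ and $\delta\le1$, and let $Y$ solve (3) with $y$ in place of $x$. The process $Y_t+y(1-t/\delta)_+$ starts at $y$, equals $Y_T$ at time $T$, and has drift $f(\,\cdot-y(1-t/\delta)_+)$. Comparing it with $X(\cdot\,;y)$ by Lemma 1 and (13) gives

$$
|G(y)-G_\delta(y)|\le\tfrac12A|y|\sqrt\delta .
$$

Similarly, for $x,x+v\in B$, compare $X(t;x)$ with $X(t;x+v)-v(1-t)_+$. This gives $|G(x+v)-G(x)|\le\frac12(1+A)|v|$.

Conditions (4a)–(4c) therefore hold with

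$$
\delta\equiv\min\{1,\gamma^2/(A\rho)^2\},\qquad S=2\rho^2/\delta,\qquad\Lambda=1+A .
$$

None of these depends on $n$ or $T$. ∎

## VII. Conclusion

For bounded observables of Lipschitz systems with isotropic additive noise, the cost of forecasting from a mean and a covariance is controlled by the signal-to-noise ratio $\kappa$. The logarithm of the worst-case number of simulations is of order $(\kappa^2/\varepsilon)^{3/2}$, up to an additive $O(\log(1/\varepsilon))$, once $\varepsilon$ is small and both $\kappa^2/\varepsilon$ and the dimension are large. Deterministic systems require exponentially many simulations in the dimension. The same mechanism gives sharp rates for principal components and higher moments, and dimension-free bounds for the Lorenz-96 model.

Several questions remain. Mechanical and orbital models are usually forced only through their velocities, which our assumptions exclude. We do not know whether the doubly exponential size of (6) is necessary. Finally, our guarantees hold with high probability and assume exact simulation, whereas auxiliary functions give deterministic certificates. It would be valuable to know when such certificates exist at a degree independent of the dimension.
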